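\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\newcommand{\cX}{\mathcal X}
\newcommand{\cV}{\mathcal V}
\newcommand{\cO}{\mathcal O}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\I}{\mathbb I}
\newcommand{\vt}{\vartheta}
\newcommand{\rs}[1]{\sum\nolimits^{(#1)}}

\title{\textbf{Root-$n$ Inference for Longitudinal EHR Data When Visiting and Observation Depend on the Current Biomarker}}
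\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A laboratory value enters an electronic health record only if the patient attends and a clinician orders the test. Yang, Shi and Mukherjee (2026) link both events to the biomarker through one time-constant Gaussian factor. They state consistency and asymptotic normality of their regression estimator, provided that a Laplace approximation error is negligible. Their model excludes a transient change in the biomarker prompting the visit or the test. We obtain both conclusions without this exclusion and without the approximation. The single factor is replaced by random slopes and Gaussian processes with unspecified smooth covariances and cross-covariances, so visiting and observation may both depend on the current biomarker level. The effect of covariates on the visit rate is also unspecified. Our estimator fits a selection model to single visits, fits it again to pairs of visits, and extrapolates. Under a rank condition it is root-$n$ normal, and its Wald regions are uniformly valid, including when the frailty variance vanishes. If the random slopes may also drift over time, we show that the minimax rate falls to $n^{-\nu/(2\nu+1)}$ for covariances of smoothness $\nu\ge1$, and we attain it. Finally, we show that the Laplace-based estimator can be inconsistent in its own model.
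\end{abstract}

\section{Introduction}

Electronic health records (EHR) supply repeated biomarker measurements on very large cohorts, but no protocol decides when these measurements are made. Selection acts twice. The visiting process determines when a patient is seen, and its dependence on health is called informative presence (IP). The observation process determines whether the biomarker is measured at a visit, and its dependence on health is called informative observation (IO). Either can distort an estimated association between an exposure and the biomarker.

Much of the literature addresses IP through a frailty shared by the visits and the outcome \cite{liang,zhao,zhou}. Du, Shi and Mukherjee \cite{du} add an observation stage driven by measured covariates. Yang, Shi and Mukherjee \cite{ysm} let one Gaussian factor drive all three processes, in a model they call GIVEHR. Their main results, Theorems 4.1 and 4.2 of \cite{ysm}, assert consistency and asymptotic normality of the outcome coefficients. These results require that, given the factor and the covariates, visits and test orders be independent of the biomarker's fluctuations. A flare that raises an inflammatory marker, brings the patient to clinic and prompts the test violates this requirement. The results also require proportional visit intensities, a negligible Laplace error and, for normality, a positive frailty variance.

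This paper makes two contributions. First, we prove consistency and root-$n$ normality without any of these four requirements (Theorems~\ref{th:cons} and~\ref{th:norm}). Each of the three processes has its own random slopes and its own time-varying random intercept. All of these may be correlated, and the noise in the ordering decision may be correlated with the noise in the measurement. The method rests on one identity. Conditioning on a visit shifts the mean of the biomarker by a cross-covariance, and conditioning on a second visit shifts it again. After averaging over the two visit times, the two shifts have the same effect on the regression coefficients, so extrapolation removes them. The pairs need not be close in time, which is why the parametric rate is retained.

Second, we locate the limits of such results. If the random slopes drift over time, the coefficients remain identified but root-$n$ estimation is impossible, and we determine the exact minimax rate (Theorem~\ref{th:minimax}). We also show that the Laplace proviso in \cite{ysm} can fail within GIVEHR, making that estimator inconsistent (Proposition~\ref{pr:laplace}).

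We keep the Gaussian latent variables, probit link and noninformative censoring of \cite{ysm}. Two conditions are new: smoothness in time, and a rank condition of the kind used in sample selection models, which replaces the identification conditions of \cite{ysm}. Remark~\ref{rem:rank} shows that the rank condition cannot simply be omitted.

Sections~\ref{sec:model} and~\ref{sec:est} give the model and the estimator, and Section~\ref{sec:asy} states the theorems. Section~\ref{sec:existing} compares existing methods and credits the ideas we borrow. Section~\ref{sec:disc} concludes. Proofs are in the Supplementary Material.

\section{Method}\label{sec:model}

\subsection{Model Specification}

Rescale time to $[0,1]$ and consider a generic patient. Let $\cX$ collect the censoring time $C\le1$ and all covariate paths, which are observed up to $C$. The fixed-effect covariates are $X^\cO(t)$ and $X^\cY(t)$. The random-effect covariates are $Z^\cV$, $Z^\cO(t)$ and $Z^\cY(t)$. Each has first entry $1$, and $Z^\cV$ is measured at baseline. Their coefficients form a latent process $L(t)=\{a(t),q(t),b(t)\}$. We call $a_1,q_1,b_1$ the random intercepts and the other entries the random slopes.

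Given $(\cX,L)$, the visit times $T_1,\dots,T_N$ form a Poisson process with intensity
\begin{equation}\label{eq:visit}
\lambda(t)=\I(t\le C)\,\lambda_0(t,\cX)\,e^{G(t)},\qquad G(t)=a(t)^\top Z^\cV,
\end{equation}
where $\lambda_0$ is an unknown function of time and covariates. At visit $j$, let
\begin{align}
Q_j&=\alpha_0(T_j)+\alpha^\top X^\cO(T_j)+q(T_j)^\top Z^\cO(T_j)+\xi_j,\label{eq:obs}\\
Y_j&=\beta_0(T_j)+\beta^\top X^\cY(T_j)+b(T_j)^\top Z^\cY(T_j)+\varepsilon_j,\label{eq:out}
\end{align}
with unknown functions $\alpha_0$ and $\beta_0$. The test is ordered when $R_j=\I(Q_j>0)$ equals one. We observe $T_j$ and $O_j=(R_j,R_jY_j)^\top$. We write $Q(t)$ and $Y(t)$ for \eqref{eq:obs} and \eqref{eq:out} evaluated at a fixed time with a fresh noise pair.

GIVEHR is the special case
\begin{equation}\label{eq:givehr}
Z^\cV=1,\quad a=\sigma U,\quad q=\delta U+\tilde q,\quad b=\theta U+\tilde b,\quad
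\lambda_0(t,\cX)=\lambda_0(t)e^{\gamma^\top X^\cV-\sigma^2/2},
\end{equation}
with constant $\alpha_0$, where $U\sim\mathcal N(0,1)$, $\tilde q$, $\tilde b$, $\xi_j$ and $\varepsilon_j$ are independent.

The larger model allows direct dependence on the biomarker. Suppose that $Z^\cY$ is time-invariant. Multiplying the visit intensity by $\exp\{kY^\circ(t)\}$, where $Y^\circ$ is the noise-free biomarker, adds $kb(t)$ to $a(t)$ and changes $\lambda_0$. Adding $k'Y_j$ to $Q_j$ changes $\alpha_0,\alpha,q$ and makes $\xi_j$ correlated with $\varepsilon_j$. After enlarging the covariate vectors and rescaling $Q_j$, both mechanisms are instances of \eqref{eq:visit}--\eqref{eq:out}. Neither $k$ nor $k'$ needs to be known.

We use four design vectors. Put $V=(1,X^{\cY\top})^\top$ and $W=(1,X^{\cO\top})^\top$. We require each product of an entry of $Z^\cY$ and an entry of $Z^\cV$ to be a fixed linear combination of the entries of $V$, and likewise for $Z^\cO$, $Z^\cV$ and $W$. This is automatic in GIVEHR, and in general is arranged by appending the missing products with zero coefficients. The vector $B$ spans the products of an entry of $Z^\cY$ and an entry of $Z^\cO$. The vector $D$ spans the monomials of degree one or two in the nonconstant entries of $Z^\cO$, and is empty if $Z^\cO=1$. Redundant entries, such as the square of an indicator, are dropped.

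\subsection{Assumptions}

\begin{assumption}[Exogenous covariates and censoring]\label{as:cens}
$L$ is independent of $\cX$.
\end{assumption}

\begin{assumption}[Gaussian latent structure]\label{as:gauss}
$L$ is a centered Gaussian process with continuous paths. The pairs $(\xi_j,\varepsilon_j)$ are independent copies of a centered bivariate normal vector with $\var(\xi_j)=1$ and unknown correlation. They are independent of $\cX$, $L$ and the visit times.
\end{assumption}

\begin{assumption}[Static slopes]\label{as:static}
The random slopes in $a(t)$ and $b(t)$ do not vary with $t$.
\end{assumption}

Assumption~\ref{as:static} places no restriction on the three intercept processes or on $q(t)$. No independence is assumed among $a$, $q$ and $b$.

\section{Three-Stage Estimation}\label{sec:est}

\subsection{Overview}

A \emph{record of order one} is a visit $j$, located at $x=T_j$. A \emph{record of order two} is an ordered pair $(j,l)$ of distinct visits of one patient, located at $x=(T_j,T_l)$. In both cases we write $t=T_j$, take the response to be $O=O_j$, and evaluate covariates at $t$. The second visit contributes only its time, so it need not carry a measurement. We write $\rs r$ for a sum over a patient's records of order $r$, and $t'\in x$ for the coordinates of $x$. Records of order $r$ have intensity
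\[
\lambda_r(x,\cX)=\E\Big\{\prod_{t'\in x}\lambda(t')\Bigm|\cX\Big\}.
\]

Put $v_0(t)^2=1+\var q_1(t)$. Expanding the covariances in the design vectors gives deterministic functions $c,c^\cO,\varsigma,\varrho$ such that
\begin{align*}
\cov\{Y(t),G(s)\mid\cX\}&=c(t,s)^\top V(t),&
\cov\{Q(t),G(s)\mid\cX\}&=c^\cO(t,s)^\top W(t),\\
\var\{Q(t)\mid\cX\}&=v_0(t)^2\{1+\varsigma(t)^\top D(t)\},&
\cov\{Y(t),Q(t)\mid\cX\}&=v_0(t)\varrho(t)^\top B(t).
\end{align*}
Let $\Phi$ and $\phi$ be the standard normal distribution function and density. For a generic parameter $\vt=(\pi,\varsigma,f,\varrho)$ define
\begin{equation}\label{eq:mu}
\mu(\vt)=\begin{pmatrix}\Phi(g)\\ \Phi(g)f^\top V+\phi(g)\varrho^\top B/v\end{pmatrix},
\qquad v=(1+\varsigma^\top D)^{1/2},\quad g=\pi^\top W/v .
\end{equation}
Lemma~\ref{le:tilt} shows that a record of order $r$ at $x$ has mean response $\mu\{\vt_r(x)\}$ given $\cX$. Here $\vt_r(x)=\{\pi_r(x),\varsigma(t),f_r(x),\varrho(t)\}$, with
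\begin{equation}\label{eq:local}
\pi_r(x)=\frac1{v_0(t)}\Big\{\binom{\alpha_0(t)}{\alpha}+\sum_{t'\in x}c^\cO(t,t')\Big\},\qquad
f_r(x)=\binom{\beta_0(t)}{\beta}+\sum_{t'\in x}c(t,t').
\end{equation}
The function $\lambda_0$ does not appear, and we never estimate it.

Let a subscript $X$ delete the intercept entry of a vector, and let $\bar f_r=\int_{[0,1]^r}f_r$. Besides $\beta$, we estimate $\kappa=\iint c(t,s)\,dt\,ds$, which measures the association between the biomarker and visiting. In GIVEHR, $\kappa^\top V=\sigma\theta^\top Z^\cY$. Write $\psi=(\beta,\kappa)$.

\begin{proposition}[Extrapolation]\label{pr:id}
Under Assumptions~\ref{as:cens}--\ref{as:gauss}, $\beta=\{2f_1(t)-f_2(t,t)\}_X$ for every $t$, and $\kappa=\bar f_2-\bar f_1$. If Assumption~\ref{as:static} also holds, then
\begin{equation}\label{eq:id}
\beta=(2\bar f_1-\bar f_2)_X .
\end{equation}
\end{proposition}

\subsection{Stage 1: Single Visits}

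Divide $[0,1]$ into intervals of equal length $h$, called cells. Fix a degree $d$ and a compact convex parameter set $\Theta$. On each cell $\Delta$, let $\hat\vt_1$ minimize
\begin{equation}\label{eq:ls}
\sum_{i=1}^n\rs{r}\I(x\in\Delta)\,\big|O-\mu\{\vt(x)\}\big|^2
\end{equation}
with $r=1$, over polynomials $\vt(\cdot)$ of degree at most $d$ that map $\Delta$ into $\Theta$. Any measurable minimizer may be used.

\subsection{Stage 2: Pairs of Visits}

Divide $[0,1]^2$ into squares of side $h$, and cut each diagonal square into two triangles along $s=t$. On each resulting cell, let $\hat\vt_2$ minimize \eqref{eq:ls} with $r=2$. The cut accommodates covariances with a kink on the diagonal. On the diagonal itself we use the polynomial fitted on the side $s>t$.

\subsection{Stage 3: Longitudinal Outcome Model}

Let $\Pi$ be the linear map that sends $(\vt_1,\vt_2)$ to $\{(2f_1-f_2)_X,\,f_2-f_1\}$. Our estimator is
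\begin{equation}\label{eq:est}
\hat\psi=(\hat\beta,\hat\kappa)=\Pi\Big(\int\hat\vt_1,\ \iint\hat\vt_2\Big).
\end{equation}
When the slopes may drift, we use instead
\[
\tilde\beta=\int_0^1\{2\hat f_1(t)-\hat f_2(t,t)\}_X\,dt .
\]

For standard errors, write the polynomials on a cell as $P(x)\gamma$. The matrix $P(x)$ contains the monomials in $(x-x_\Delta)/h$, where $x_\Delta$ is the lower left corner of the interval or enclosing square. Let $\bar P_\Delta$ be the average of $P$ over $\Delta$, and let $\dot\mu=\partial\mu/\partial\vt^\top$. With $\mu$ and $\dot\mu$ evaluated at $\hat\vt_r(x)$, put
\begin{equation}\label{eq:var}
\hat H_\Delta=\frac1{n|\Delta|}\sum_{i=1}^n\rs r\I(x\in\Delta)P^\top\dot\mu^\top\dot\mu P,\qquad
\hat\varphi_{ri}=\rs r\bar P_\Delta\hat H_\Delta^{-1}P^\top\dot\mu^\top(O-\mu).
\end{equation}
The last sum runs over the records of patient $i$, and $\Delta$ is the cell containing $x$. A generalized inverse is used if necessary. Let $\hat\Sigma$ be the sample covariance matrix of $\Pi(\hat\varphi_{1i},\hat\varphi_{2i})$.

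\section{Asymptotic Properties}\label{sec:asy}

Fix $\nu>0$, $M<\infty$ and $d\ge\lceil\nu\rceil-1$. The $\nu$-H\"older norm controls the derivatives up to order $\lceil\nu\rceil-1$ and the $(\nu-\lceil\nu\rceil+1)$-H\"older constant of the highest ones. We use three regularity conditions.

\begin{description}
\item[(C1) Sampling and bounds.] Patients are independent and identically distributed. The covariates, $\lambda_0$, $|\alpha|$, $|\beta|$ and $\var(\varepsilon_j)$ are bounded by $M$, and $\var(\varepsilon_j\mid\xi_j)\ge1/M$.
\item[(C2) Smoothness.] The functions $\alpha_0$ and $\beta_0$, and the restriction of $\cov\{L(t),L(s)\}$ to $\{t\le s\}$, have $\nu$-H\"older norm at most $M$.
\item[(C3) Identification.] The set $\Theta$ contains the ball of radius $1/M$ about every $\vt_r(x)$, and $1+\varsigma^\top D\ge1/M$ on $\Theta$. For $r=1,2$, almost every $x$ and all $\vt\in\Theta$,
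\[
\E\big[\lambda_r(x,\cX)\,|\mu(\vt)-\mu\{\vt_r(x)\}|^2\big]\ge|\vt-\vt_r(x)|^2/M .
\]
\end{description}

Condition (C2) does not require smooth paths. Brownian and Ornstein--Uhlenbeck covariances satisfy it for every $\nu$, as do time-constant random effects. Condition (C3) says that the selection model \eqref{eq:mu} is identified at each location. Proposition~\ref{pr:rank} verifies it when test ordering depends on a covariate that takes at least three values and has no random slope. That covariate may also appear in the outcome model.

Let $\cP$ be the set of laws satisfying Assumptions~\ref{as:cens}--\ref{as:gauss} and (C1)--(C3). Let $\cP_0$ be the subset that also satisfies Assumption~\ref{as:static}. Throughout, $K$ denotes a positive finite constant that depends only on $\nu,M,d,\Theta$ and the design specification, and may change from line to line.

\begin{theorem}[Consistency]\label{th:cons}
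For every $\nu>0$,
\begin{align*}
\sup_{\cP_0}\E|\hat\psi-\psi|&\le K\{n^{-1/2}+(nh^2)^{-1}+h^\nu\},\\
\sup_{\cP}\E|\tilde\beta-\beta|&\le K\{(nh)^{-1/2}+(nh^2)^{-1}+h^\nu\}.
\end{align*}
In particular, both estimators are uniformly consistent if $h\to0$ and $nh^2\to\infty$.
\end{theorem}

In what follows, $\mu$ and $\dot\mu$ without an argument are evaluated at $\vt_r(x)$. Define
\[
I_r(x)=\E\{\lambda_r(x,\cX)\dot\mu^\top\dot\mu\},\qquad
\varphi_r=\rs rI_r(x)^{-1}\dot\mu^\top(O-\mu).
\]

\begin{theorem}[Asymptotic normality]\label{th:norm}
Let $\nu>2$, $nh^4\to\infty$ and $nh^{2\nu}\to0$.
\begin{enumerate}
\item[(a)] Under each law in $\cP_0$,
\[
\sqrt n(\hat\psi-\psi)=n^{-1/2}\sum_{i=1}^n\Pi(\varphi_{1i},\varphi_{2i})+o_p(1)\xrightarrow{d}\mathcal N(0,\Sigma).
\]
The matrix $\Sigma=\var\{\Pi(\varphi_1,\varphi_2)\}$ is positive definite, and $\hat\Sigma\to\Sigma$ in probability.
\item[(b)] Along every sequence of laws in $\cP_0$, $\sqrt n\,\hat\Sigma^{-1/2}(\hat\psi-\psi)\xrightarrow{d}\mathcal N(0,I)$.
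\end{enumerate}
\end{theorem}

For $\nu=3$, one may take quadratic pieces and $h\asymp n^{-1/5}$. Part (b) gives uniformly valid Wald regions. The class $\cP_0$ imposes no lower bound on any latent variance, so in GIVEHR this covers $\sigma=0$ and $\sigma\to0$. Only the separation of $\theta$ from the product $\sigma\theta$ needs $\sigma>0$.

\begin{corollary}[The parameters of GIVEHR]\label{co:theta}
In Theorem~\ref{th:norm}(a), suppose that \eqref{eq:givehr} holds with $\sigma>0$, and that $(1,X^\cV)$ has a nonsingular second-moment matrix among patients with $C=1$. In these patients, let $\hat m_i$ be the fitted values from a log-linear Poisson regression of $N_i$ on $(1,X_i^\cV)$, and set
\[
\hat\sigma^2=\log\Big\{\sum N_i(N_i-1)\Big/\sum\hat m_i^2\Big\}.
\]
Let $\hat\theta$ consist of the entries of $\hat\kappa/\hat\sigma$ that correspond to $Z^\cY$. Then $\sqrt n(\hat\beta-\beta,\hat\theta-\theta)$ converges to a centered normal law.
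\end{corollary}

The next result shows that Assumption~\ref{as:static} cannot be dropped from Theorem~\ref{th:norm}, whatever estimator is used.

\begin{theorem}[Minimax rate with drifting slopes]\label{th:minimax}
Let $\nu\ge1$. With $h\asymp n^{-1/(2\nu+1)}$,
\[
\sup_{\cP}\E|\tilde\beta-\beta|=O(n^{-\nu/(2\nu+1)}).
\]
Conversely, take a binary exposure $X^\cY=F$, $Z^\cY=(1,F)^\top$, $Z^\cV=Z^\cO=1$ and a scalar $X^\cO$. If $\Theta$, and then $M$, are sufficiently large,
\[
\inf_{\check\beta}\sup_{\cP}\E|\check\beta-\beta|\ge K^{-1}n^{-\nu/(2\nu+1)},
\]
where the infimum is over all estimators.
\end{theorem}

\begin{remark}[A rank condition is needed]\label{rem:rank}
Let $L=0$, let a binary $F$ be the only covariate, and let $\pr(R_j=1\mid F)=\Phi(g_F)$ with $g_0\ne g_1$. Give $\varepsilon_j$ unit variance and correlation $\rho$ with $\xi_j$, and let $\E(Y_j\mid F)=m_F=-\rho\phi(g_F)/\Phi(g_F)$. A recorded value has density
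\[
\phi(y-m_F)\,\Phi\big[\{g_F+\rho(y-m_F)\}/(1-\rho^2)^{1/2}\big]\big/\Phi(g_F),
\]
whose derivative in $\rho$ vanishes at zero. The squared Hellinger distance from $\rho=0$ is therefore $O(\rho^4)$, while $\beta=m_1-m_0$ is of order $\rho$. Without (C3), no estimator converges uniformly faster than $n^{-1/4}$. This singularity of selection models is well known \cite{lee}.
\end{remark}

\section{Existing Methods}\label{sec:existing}

Table~\ref{tab} lists the closest approaches.

\begin{table}[ht]
\centering\small
\caption{Latent-variable methods for informative visiting and observation.}\label{tab}
\begin{tabular}{@{}llll@{}}
\toprule
Method & Latent part of visiting & Ordering depends on & Rate\\
\midrule
Liang et al.; Zhou et al. \cite{liang,zhou} & static frailty & no ordering stage & root-$n$\\
Xu et al. \cite{xu} & Gaussian process & no ordering stage & nonparametric\\
EHRJoint \cite{du} & static frailty & covariates & root-$n$\\
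GIVEHR \cite{ysm} & static factor & covariates, static effects & root-$n$, with proviso\\
Theorem~\ref{th:norm} & Gaussian process and & covariates, latent processes, & root-$n$\\
 & random slopes & current biomarker & \\
\bottomrule
\end{tabular}
\end{table}

\subsection{IP-Only Methods}

Within the shared-frailty approach of Liang, Lu and Ying \cite{liang}, Zhou, Zhao and Sun \cite{zhou} leave the frailty distribution unspecified. Zhao, Tong and Sun \cite{zhao} use an unspecified link, and Li et al.\ \cite{li} consider time-dependent random effects. Dependence of visits on the current outcome has been handled through a separability condition \cite{chen}, or through a sensitivity parameter supplied by the analyst \cite{yiu,gao}. None of these methods has a separate observation stage.

Our use of Gaussian tilting comes from earlier work. McCulloch, Neuhaus and Olin \cite{mcc} use it to show that informative visiting mainly biases the coefficients of covariates that carry random effects. It also underlies preferential sampling models \cite{diggle} and the Palm distributions of log-Gaussian Cox processes \cite{coeur}. The closest antecedent is Xu et al.\ \cite{xu}, who correct the mean curve of Gaussian marks by smoothing a cross-covariance estimated from pairs of points. Our $\tilde\beta$ extends their correction to regression with a second selection stage. To our knowledge, the identity \eqref{eq:id}, the resulting root-$n$ theory under joint IP and IO, and the lower bound are new. The selection term in \eqref{eq:mu} is Heckman's \cite{heckman}. Averaging undersmoothed local fits is a standard route to the parametric rate \cite{newey}.

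\subsection{IP+IO Methods}

EHRJoint \cite{du} and GIVEHR \cite{ysm} both replace the frailty by a prediction based on the visit count. GIVEHR computes this prediction from a Laplace approximation, and its consistency theorem is accompanied by the proviso that the approximation error vanish. Adding patients does not reduce that error, because each patient's posterior depends on a visit count whose distribution is fixed.

\begin{proposition}[The Laplace error persists]\label{pr:laplace}
Consider GIVEHR with $C=1$, $\beta_0=0$, $X^\cY=F\sim\mathrm{Bernoulli}(1/2)$, $Z^\cY=(1,F)^\top$, $\theta=(\theta_1,\theta_2)$ and $\sigma>0$. Suppose that there are no visit covariates and that $\E N=\ell$. Let tests be ordered independently with probability $1/2$, and fit the correct intercept-only observation model. As $n\to\infty$, the estimators of \cite{ysm} converge in probability to limits $\beta^*$ and $\theta^*$. With $k_\sigma=e^{\sigma^2}-e^{\sigma^2/2}$, these satisfy, as $\ell\downarrow0$,
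\[
\beta^*=\beta+\ell\,\theta_2\sigma k_\sigma(e^{\sigma^2}-2)+o(\ell),\qquad
\theta^*=\theta\{1-\ell\,k_\sigma(e^{\sigma^2}-1)+o(\ell)\}.
\]
Both estimators are thus inconsistent for all small $\ell>0$ when $\theta_2\neq0$ and $\sigma^2\ne\log2$.
\end{proposition}

The proposition concerns sparse visiting. It does not imply that the bias is large when visits are frequent.

\section{Discussion}\label{sec:disc}

Root-$n$ inference on exposure effects does not require visits and test orders to be independent of the biomarker's fluctuations. Within the Gaussian model, the rate depends on whether the random slopes are static. If they are, all pairs of visits can be used to estimate the selection bias. If they drift, the rate is that of smoothing over nearly simultaneous pairs.

Several questions remain. We make no efficiency claim, and pooling the parameters shared by the two stages may reduce variance. We do not know whether $\nu>2$ is the weakest smoothness that permits Theorem~\ref{th:norm}. Informative dropout, and visits scheduled in response to an earlier recorded result, lie outside the model. The results here are theoretical, and finite-sample performance has not been assessed.

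\section*{Supplementary Material}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Notation}

In a sum over records, $Y$ is the biomarker at the first visit of the record, whether or not it was measured. For a cell $\Delta\subset[0,1]^r$, put
\[
\Q_n\chi=\frac1{n|\Delta|}\sum_{i=1}^n\rs r\I(x\in\Delta)\chi,\qquad \Q\chi=\E\Q_n\chi .
\]
Constants implicit in $O(\cdot)$ have the same dependence as $K$, except in Section~\ref{sec:lap}.

We use the multivariate Mecke equation \cite[Theorem 4.4]{last}. For a Poisson process $\Xi$ with intensity measure $\Lambda$ and a measurable $\chi\ge0$, it states that
\[
\E\sum_{z_1,\dots,z_r\in\Xi}^{\ne}\chi(z_1,\dots,z_r,\Xi)=\int\E\chi(z_1,\dots,z_r,\Xi+\delta_{z_1}+\dots+\delta_{z_r})\,d\Lambda^{r}.
\]
We apply it conditionally on $(\cX,L)$ to the visits marked by $(\xi_j,\varepsilon_j)$.

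\section{Preliminary Lemmas}

\begin{lemma}[Law of a record]\label{le:tilt}
Under Assumptions~\ref{as:cens}--\ref{as:gauss}, for integrable $\chi$,
\[
\E\rs r\chi(x,\cX,O)=\int\E\{\lambda_r(x,\cX)\,\E_x\chi(x,\cX,O)\}\,dx .
\]
Here $\E_x$ is an expectation over $O$ given $\cX$, and $\E_xO=\mu\{\vt_r(x)\}$.
\end{lemma}

\begin{proof}
By the Mecke equation, the left side is $\int\E[\prod_{t'\in x}\lambda(t')\,\chi\{x,\cX,O(t)\}]\,dx$, where $O(t)$ is formed from $Q(t)$ and $Y(t)$. Given $\cX$, these two variables are jointly normal with $G_x=\sum_{t'\in x}G(t')$. Let $\E_x$ be the expectation after reweighting by $e^{G_x}/\E(e^{G_x}\mid\cX)$. This reweighting preserves normality and the covariance matrix of $\{Q(t),Y(t)\}$, and adds to each mean its covariance with $G_x$. By \eqref{eq:local}, the new means are $m_Q=v_0\pi_r^\top W$ and $m_Y=f_r^\top V$.

For a bivariate normal pair with $\var Q=s^2$ and $\cov(Y,Q)=k$,
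\[
\pr(Q>0)=\Phi(m_Q/s),\qquad \E\{Y\I(Q>0)\}=m_Y\Phi(m_Q/s)+k\phi(m_Q/s)/s .
\]
Substituting $s=v_0v$ and $k=v_0\varrho^\top B$ gives \eqref{eq:mu}.
\end{proof}

\begin{lemma}[Moment bound]\label{le:mom}
For every integer $k\ge1$ there is a constant $K_k$ such that, for all laws in $\cP$ and all measurable $w\ge0$,
\[
\E\Big\{\rs rw(x)(1+|Y|)\Big\}^k\le K_k\int w(x)^k\,dx .
\]
\end{lemma}

\begin{proof}
Let $S_r=\rs r(1+|Y|)$. By Jensen's inequality, the left side is at most $\E\{S_r^{k-1}\rs rw^k(1+|Y|)\}$. By the Mecke equation this equals
\[
\int w(x)^k\,\E\Big[\prod_{t'\in x}\lambda(t')\,\{1+|Y(t)|\}\,(S_r^{+x})^{k-1}\Big]dx,
\]
where $S_r^{+x}$ is $S_r$ computed after adding visits at $x$. We have
\[
S_r^{+x}\le(S_1+2)\Big[S_1+\sum_{t'\in x}\{1+|Y(t')|\}\Big].
\]
Given $\cX$, the variables $G(t)$ and $Y(t)$ are normal with bounded means and variances. Hence $\lambda(t)$ and $Y(t)$ have uniformly bounded moments of every order. Given $(\cX,L)$, the sum $S_1$ is compound Poisson. Its conditional moments are polynomials in the integrals $\int\lambda(t)\E[\{1+|Y(t)|\}^l\mid\cX,L]\,dt$, which have bounded moments by Jensen's inequality. H\"older's inequality now bounds the expectation in the integral uniformly in $x$.
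\end{proof}

\section{Identification}

\begin{proof}[Proof of Proposition~\ref{pr:id}]
The first two identities follow directly from \eqref{eq:local}. Write $Z^\cY_l(t)Z^\cV_{l'}=e_{ll'}^\top V(t)$, with fixed vectors $e_{ll'}$ and $e_{11}=(1,0,\dots,0)^\top$. Then
\[
c(t,s)=\sum_{l,l'}\cov\{b_l(t),a_{l'}(s)\}\,e_{ll'} .
\]
The term $l=l'=1$ does not contribute to $c_X$. Under Assumption~\ref{as:static}, every other term depends on at most one of $t$ and $s$. Therefore $\int c_X(t,t)\,dt=\iint c_X(t,s)\,dt\,ds=\kappa_X$. It follows that $(\bar f_1)_X=\beta+\kappa_X$ and $(\bar f_2)_X=\beta+2\kappa_X$, which gives \eqref{eq:id}.
\end{proof}

\begin{proposition}[Sufficient conditions for (C3)]\label{pr:rank}
Suppose that the covariates are bounded and time-invariant, and that $\lambda_0$ and $\pr(C=1\mid\text{covariates})$ are bounded away from zero. Let $V$, $W$, $(1,D)$ and $B$ have nonsingular second-moment matrices, and let $1+\varsigma^\top D$ be bounded away from zero on $\Theta$, which contains every $\vt_r(x)$.

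Suppose that a covariate $X_*$ is one entry of $W$, is at most one entry of $V$, and enters the design vectors in no other way. If its coefficient $\alpha_*$ in \eqref{eq:obs} is nonzero, and its conditional law given the other covariates almost surely has at least three support points, then the inequality in (C3) holds for some $M$.
\end{proposition}

\begin{proof}
The entry of $\pi_r(x)$ multiplying $X_*$ is $\alpha_*/v_0(t)$. Thus the true parameters lie in a compact set $\Theta'=\{\vt\in\Theta:|\pi_*|\ge k\}$ with $k>0$.

Let $\vt'\in\Theta'$ and suppose that $\mu(\vt)=\mu(\vt')$ almost surely. The indices $g$ then agree. Equating their slopes in $X_*$ gives
\[
\pi_*^2(1+\varsigma'^\top D)=\pi_*'^2(1+\varsigma^\top D).
\]
Hence $\varsigma=\varsigma'$, and then $\pi=\pi'$. The second component of $\mu$ now gives
\[
(f-f')^\top V+(\varrho-\varrho')^\top B\,\phi(g)/\{v\Phi(g)\}=0 .
\]
The first term is affine in $X_*$, and $\phi/\Phi$ is strictly convex \cite{samp}. The three support points force $(\varrho-\varrho')^\top B=0$. Hence $\varrho=\varrho'$ and $f=f'$.

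Next suppose that $\dot\mu(\vt')e=0$ almost surely, where $e=(e_\pi,e_\varsigma,e_f,e_\varrho)$. The first component gives
\[
2(1+\varsigma'^\top D)\,e_\pi^\top W=(\pi'^\top W)\,e_\varsigma^\top D .
\]
Comparing slopes in $X_*$ shows that $e_{\pi*}=0$ and $e_\varsigma=0$, so $e_\pi=0$. The convexity argument then gives $e_f=0$ and $e_\varrho=0$.

It follows that $\E|\int_0^1\dot\mu(\vt'+use)e\,du|^2$ is positive on the compact set of $(\vt',e,s)$ with $\vt'\in\Theta'$, $|e|=1$, $s\ge0$ and $\vt'+se\in\Theta$. By continuity it is bounded away from zero there. Finally, Jensen's inequality gives $\lambda_r\ge(\inf\lambda_0)^r\I(C=1)$, which completes the proof.
\end{proof}

\section{Expansion Within a Cell}

Put
\[
H_\Delta=|\Delta|^{-1}\int_\Delta P^\top I_rP\,dx,\qquad U=P^\top\dot\mu^\top(O-\mu).
\]
Letting $\vt\to\vt_r(x)$ in (C3) gives $I_r(x)\ge I/M$. Each rescaled cell is one of finitely many fixed shapes, so the eigenvalues of $H_\Delta$ lie in $[K^{-1},K]$. By Lemma~\ref{le:tilt}, $\Q U=0$.

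\begin{lemma}\label{le:cell}
There is $h_0>0$ such that, for $h\le h_0$, all laws in $\cP$ and all closed cells $\Delta\subset[0,1]^r$,
\begin{align}
\E\sup_\Delta|\hat\vt_r-\vt_r|^2+\E|\hat H_\Delta-H_\Delta|^2&\le K\{(nh^r)^{-1}+h^{2\nu}\},\label{eq:rate}\\
\E\sup_\Delta\big|\hat\vt_r-\vt_r-PH_\Delta^{-1}\Q_nU\big|&\le K\{(nh^r)^{-1}+h^{\nu}\}.\label{eq:lin}
\end{align}
Here $\hat\vt_r$ denotes the polynomial fitted on $\Delta$.
\end{lemma}

\begin{proof}
\emph{Step 1: Approximation.}
Let $\Gamma=\{\gamma:P(x)\gamma\in\Theta\text{ for all }x\in\Delta\}$. This is a compact convex set with nonempty interior, and it depends only on the shape of the cell. By (C2) and \eqref{eq:local}, $\vt_r$ has bounded $\nu$-H\"older norm on $\Delta$. Taylor's theorem gives $\gamma^*$ with $\sup_\Delta|P\gamma^*-\vt_r|\le Kh^\nu$. By (C3), for small $h$ the set $\Gamma$ contains a ball of radius $K^{-1}$ about $\gamma^*$.

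\emph{Step 2: Uniform deviations.}
The fitted coefficient $\hat\gamma$ minimizes $\Q_n\ell(\gamma)$ over $\Gamma$, where
\[
\ell(\gamma)=\tfrac12|\mu(P\gamma)|^2-O^\top\mu(P\gamma).
\]
Let $\mathcal H(\gamma)=P^\top\dot\mu(P\gamma)^\top\dot\mu(P\gamma)P$, and define
\[
\cE=\sup_{\gamma\in\Gamma}\big\{|(\Q_n-\Q)\dot\ell|+|(\Q_n-\Q)\ddot\ell|+|(\Q_n-\Q)\mathcal H|\big\}.
\]
On $\Gamma$, each derivative of $\ell$ or $\mathcal H$ of fixed order is bounded by $K(1+|Y|)$. By Lemma~\ref{le:mom} with $w=\I_\Delta$, applying $\Q_n-\Q$ to such a derivative gives a variable with second moment at most $K/(n|\Delta|)$. Sobolev's inequality on the convex set $\Gamma$ bounds $\cE^2$ by a constant times a finite sum of integrals over $\Gamma$ of the squares of these variables. Hence
\begin{equation}\label{eq:E}
\E\cE^2\le K(nh^r)^{-1}.
\end{equation}

\emph{Step 3: Rate.}
By Lemma~\ref{le:tilt}, $\Q\ell(\gamma)$ equals $\frac12\Q|\mu(P\gamma)-\mu(\vt_r)|^2$ plus a constant. Condition (C3) and Step 1 give
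\[
\Q\ell(\gamma)-\Q\ell(\gamma^*)\ge K^{-1}|\gamma-\gamma^*|^2-Kh^{2\nu}.
\]
Since $\Q_n\ell(\hat\gamma)\le\Q_n\ell(\gamma^*)$, the mean value theorem bounds the left side at $\hat\gamma$ by $\cE|\hat\gamma-\gamma^*|$. Therefore
\begin{equation}\label{eq:det}
|\hat\gamma-\gamma^*|\le K(\cE+h^\nu).
\end{equation}
Also $|\hat H_\Delta-H_\Delta|\le\cE+K\sup_\Delta|\hat\vt_r-\vt_r|$. Together with \eqref{eq:E}, these bounds prove \eqref{eq:rate}.

\emph{Step 4: Linearization.}
We have $\Q\dot\ell(\gamma^*)=O(h^\nu)$ and $\Q\ddot\ell(\gamma^*)=H_\Delta+O(h^\nu)$, and the third derivatives of $\Q\ell$ are bounded. If $\hat\gamma$ is interior to $\Gamma$, expand $0=\Q_n\dot\ell(\hat\gamma)$ about $\gamma^*$ and use \eqref{eq:det} to obtain
\begin{equation}\label{eq:taylor}
\big|\hat\gamma-\gamma^*+H_\Delta^{-1}\Q_n\dot\ell(\gamma^*)\big|\le K(\cE^2+h^{2\nu}).
\end{equation}
If $\hat\gamma$ is on the boundary, Step 1 and \eqref{eq:det} give $\cE\ge K^{-1}$ for small $h$. The left side of \eqref{eq:taylor} is at most $K(\cE+h^\nu)\le K\cE^2$, so \eqref{eq:taylor} holds in this case too.

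Finally, $|\dot\ell(\gamma^*)+U|\le Kh^\nu(1+|Y|)$, and so $\E|\Q_n\{\dot\ell(\gamma^*)+U\}|\le Kh^\nu$. Taking expectations in \eqref{eq:taylor} proves \eqref{eq:lin}.
\end{proof}

\section{Proofs of Main Theorems}

\subsection{Proof of Theorem~\ref{th:cons}}

Since $\Theta$ is bounded, we may assume that $h\le h_0$. For $x\in\Delta$, put
\[
A_r(x)=\bar P_\Delta H_\Delta^{-1}P(x)^\top,\qquad
\varphi^h_r=\rs rA_r(x)\dot\mu^\top(O-\mu).
\]
The function $A_r$ is uniformly bounded. By Lemmas~\ref{le:tilt} and~\ref{le:mom}, $\varphi_r^h$ has mean zero and uniformly bounded moments of every order. Integrating \eqref{eq:lin} over the cells gives
\begin{equation}\label{eq:global}
\E\Big|\int(\hat\vt_r-\vt_r)-\frac1n\sum_{i=1}^n\varphi^h_{ri}\Big|\le K\{(nh^r)^{-1}+h^\nu\}.
\end{equation}
On $\cP_0$, Proposition~\ref{pr:id} gives $\psi=\Pi(\int\vt_1,\iint\vt_2)$. The first bound follows.

For the second bound, the contribution of $\hat f_1$ is controlled by \eqref{eq:global}. For $\hat f_2$, integrate \eqref{eq:lin} along the diagonal edges of the triangles on the side $s>t$. The remainder has mean absolute value at most $K\{(nh^2)^{-1}+h^\nu\}$. The linear term is the average over patients of $\rs2A(x)\dot\mu^\top(O-\mu)$, for a deterministic $A$ satisfying
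\[
|A(t,s)|\le Kh^{-1}\I(|t-s|\le h).
\]
It has mean zero, and by Lemma~\ref{le:mom} its second moment is at most $Kn^{-1}\iint|A|^2\le K/(nh)$. The first identity of Proposition~\ref{pr:id} completes the proof. \qed

\subsection{Proof of Theorem~\ref{th:norm}}

\emph{Step 1: Linear representation.}
The conditions on $h$ make the right side of \eqref{eq:global} $o(n^{-1/2})$. Thus, uniformly over $\cP_0$,
\begin{equation}\label{eq:rep}
\sqrt n(\hat\psi-\psi)=n^{-1/2}\sum_{i=1}^n\Pi(\varphi^h_{1i},\varphi^h_{2i})+o_p(1).
\end{equation}
Let $\Sigma_h$ be the covariance matrix of one summand.

\emph{Step 2: Nondegeneracy.}
We show that $\Sigma_h\ge K^{-1}I$. The map $\Pi$ has full row rank as a function of $(f_1,f_2)$. It therefore suffices to prove that
\begin{equation}\label{eq:lower}
\var(e_1^\top\varphi^h_{1,f}+e_2^\top\varphi^h_{2,f})\ge K^{-1}(|e_1|^2+|e_2|^2)
\end{equation}
for all vectors $e_1,e_2$, where the subscript $f$ selects that block.

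Let $\dot\mu_2$ be the second row of $\dot\mu$, and let $z_r(x,\cX)$ be the $f$-block of $A_r(x)\dot\mu_2^\top$. The residuals $\varepsilon_j-\E(\varepsilon_j\mid\xi_j)$ are independent of one another and of $\cX$, $L$, the visits and the $\xi_l$. The variable in \eqref{eq:lower} is affine in these residuals, with coefficients
\[
\zeta_j=R_j\Big\{e_1^\top z_1(T_j,\cX)+\sum_{l\ne j}e_2^\top z_2(T_j,T_l,\cX)\Big\}.
\]
By (C1), its variance is at least $M^{-1}\E\sum_j\zeta_j^2$.

Constant functions belong to the span of $P$, so $\int A_rI_r\,dx=I$. Since $\partial\mu/\partial f^\top$ has rows $0$ and $\Phi(g)V^\top$, the $(f,f)$ block of this identity reads
\begin{equation}\label{eq:unb}
\E\rs rR\,z_rV^\top=I .
\end{equation}
Hence $\E\sum_j\zeta_jV(T_j)=e_1+e_2$. The Cauchy--Schwarz inequality gives
\[
\E\sum_j\zeta_j^2\ge K^{-1}|e_1+e_2|^2 .
\]

For a second bound, consider patients with exactly one visit. Given $\cX$, the intensity of a sole visit at $t$ with a test is
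\[
\I(t\le C)\lambda_0(t,\cX)\,\E\Big[e^{G(t)}\I\{Q(t)>0\}\exp\Big(-\int\lambda\Big)\Bigm|\cX\Big].
\]
We have $\pr\{Q(t)>0\mid\cX\}\ge p$ for a constant $p>0$. By Markov's inequality, there is a constant $k$ such that the event $\{G(t)<-k\}\cup\{\int\lambda>k\}$ has conditional probability at most $p/2$. The conditional expectation above is then at least $pe^{-2k}/2$, so the displayed intensity is at least $K^{-1}\lambda_1(t,\cX)$. Consequently,
\[
\E\sum_j\zeta_j^2\ge\E\{\I(N=1)R_1(e_1^\top z_1)^2\}\ge K^{-1}\E\rs1R\,(e_1^\top z_1)^2\ge K^{-1}|e_1|^2 .
\]
The last step uses \eqref{eq:unb} and the Cauchy--Schwarz inequality. The two bounds together prove \eqref{eq:lower}.

\emph{Step 3: Variance estimation.}
Summing \eqref{eq:rate} over the $O(h^{-r})$ cells gives
\[
\E\max_\Delta\Big(\sup_\Delta|\hat\vt_r-\vt_r|^2+|\hat H_\Delta-H_\Delta|^2\Big)\le K\{(nh^4)^{-1}+h^{2\nu-2}\}\to0 .
\]
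Hence $|\hat\varphi_{ri}-\varphi^h_{ri}|\le o_p(1)S_{ri}$, where $S_{ri}$ is the sum $\rs r(1+|Y|)$ for patient $i$ and the $o_p(1)$ factor is common to all patients. The fourth moments of $S_{ri}$ and $\varphi_{ri}^h$ are bounded. It follows that $\hat\Sigma-\Sigma_h\to0$ in probability, uniformly over $\cP_0$. Lyapunov's theorem, applied to \eqref{eq:rep} together with Step 2, proves (b).

\emph{Step 4: The limit under a fixed law.}
The columns of $A_r^\top$ are the orthogonal projections of the columns of $I_r^{-1}$ onto the piecewise polynomials, for the inner product $\int u^\top I_ru'\,dx$. Indeed, the normal equations on $\Delta$ have solution $H_\Delta^{-1}\bar P_\Delta^\top$. This inner product is equivalent to that of $L^2(dx)$, and piecewise constants approximate every $L^2$ function as $h\to0$. Thus $\int|A_r-I_r^{-1}|^2\to0$.

By Lemma~\ref{le:mom}, $\E|\varphi_r^h-\varphi_r|^2\to0$. Both variables have mean zero, so $\varphi^h_r$ may be replaced by $\varphi_r$ in \eqref{eq:rep}. Moreover $\Sigma_h\to\Sigma$, so $\Sigma\ge K^{-1}I$. This proves (a). \qed

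\begin{proof}[Proof of Corollary~\ref{co:theta}]
Condition (C3) implies $\pr(C=1)>0$. On $\{C=1\}$, the mean $m=\E(N\mid\cX)$ is log-linear in $X^\cV$, and $\E\{N(N-1)\mid\cX\}=e^{\sigma^2}m^2$. The Poisson criterion is concave with a nonsingular expected Hessian, and $N$ has all moments. The fitted coefficients are therefore consistent and asymptotically linear, and by Taylor expansion so is $\hat\sigma$. Combining this with Theorem~\ref{th:norm}(a) and the delta method proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{th:minimax}}

For $\nu\ge1$ and $h\asymp n^{-1/(2\nu+1)}$, each term in the second bound of Theorem~\ref{th:cons} is $O(h^\nu)$. It remains to prove the lower bound.

\emph{Step 1: A path of laws.}
Let $F$ be Bernoulli$(1/2)$, and let $X^\cO$ be independent and uniform on $[-1,1]$. Set $C=\lambda_0=\alpha=1$ and $\alpha_0=\beta_0=q=b_1=0$. Let $\xi_j$ and $\varepsilon_j$ be independent standard normal variables. With standard normal coefficients, define
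\[
a(t)=\sum_{k\ge1}\frac{A_k\cos2\pi kt+A_k'\sin2\pi kt}{k},\qquad
b_2(t)=\sum_{k\ge1}\frac{B_k\cos2\pi kt+B_k'\sin2\pi kt}{k}.
\]
Each process will have covariance $\pi^2(|t-s|^2-|t-s|+1/6)$, which is a polynomial on either side of the diagonal.

Put $J=\lceil n^{1/(2\nu+1)}\rceil$ and $\epsilon=\epsilon_0J^{-\nu}$, where $0<\epsilon_0\le1/2$. For $\omega\in[0,1]$, define a law $\mathsf P_\omega$ by setting $\beta=-\omega\epsilon$ and
\[
\cov(A_k,B_k)=\cov(A_k',B_k')=\omega\epsilon k^2/J\qquad(k\le J).
\]
All other pairs of coefficients are uncorrelated. These correlations are at most $\epsilon J\le1/2$, so the law exists. Under it,
\[
\cov\{b_2(t),a(s)\}=\omega c_J(t-s),\qquad c_J(u)=\frac\epsilon J\sum_{k=1}^J\cos2\pi ku .
\]
We have $c_J(0)=\epsilon$ and $\int_0^1c_J^2=\epsilon^2/(2J)$. The $\nu$-H\"older norm of $c_J$ is $O(\epsilon J^\nu)=O(1)$.

The local parameters stay in a fixed compact set, and their coefficient on $X^\cO$ is $1$. The proof of Proposition~\ref{pr:rank} therefore gives (C3) with a constant independent of $n$ and $\omega$. Thus every $\mathsf P_\omega$ belongs to $\cP$ when $\Theta$ and $M$ are large.

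\emph{Step 2: The score.}
Reveal every $Y_j$, which can only help the estimator. The ordering indicators are then uninformative about $\omega$, as are patients with $F=0$. For $F=1$, the density of visit times $t_1,\dots,t_N$ and values $y_1,\dots,y_N$ is $p_\omega=\E_\omega(\Psi\Upsilon)$. The expectation is over the latent coefficients, and
\[
\Psi=\exp\Big\{\sum_ja(t_j)-\int_0^1e^{a(s)}ds\Big\},\qquad
\Upsilon=\prod_j\phi(\varepsilon_j),\qquad \varepsilon_j=y_j+\omega\epsilon-b_2(t_j).
\]

Price's formula \cite{price} states that the derivative of a Gaussian expectation $\E\chi$ with respect to the covariance of two distinct coordinates is the expectation of the corresponding mixed partial derivative of $\chi$. It applies to the finitely many coordinates with $k\le J$, because $\Psi\Upsilon$ and its derivatives grow at most exponentially in them. Writing $dN$ for the counting measure of the visits, we have
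\[
\frac{\partial\Psi}{\partial A_k}=\frac\Psi k\int\cos(2\pi ks)\{dN(s)-e^{a(s)}ds\},\qquad
\frac{\partial\Upsilon}{\partial B_k}=\frac\Upsilon k\sum_j\varepsilon_j\cos2\pi kt_j,
\]
and the same formulas hold with sines for $A_k'$ and $B_k'$. The covariances therefore contribute
\[
\E_\omega\Big[\Psi\Upsilon\sum_j\varepsilon_j\int c_J(t_j-s)\{dN(s)-e^{a(s)}ds\}\Big]
\]
to $\dot p_\omega$. The dependence of $\beta$ on $\omega$ contributes $-\epsilon\E_\omega(\Psi\Upsilon\sum_j\varepsilon_j)$. Since $c_J(0)=\epsilon$, this cancels exactly the atom at $s=t_j$. Hence $\dot p_\omega=\E_\omega(\Psi\Upsilon\mathcal S)$, where
\[
\mathcal S=\sum_j\varepsilon_j\Big\{\sum_{l\ne j}c_J(t_j-t_l)-\int_0^1c_J(t_j-s)e^{a(s)}ds\Big\}.
\]

\emph{Step 3: Information bound.}
By the Cauchy--Schwarz inequality, the Fisher information $\int\dot p_\omega^2/p_\omega$ is at most the second moment of $\mathcal S$ under the joint law of the latent processes and the data. Under that law the $\varepsilon_j$ are independent standard normal variables, independent of $a$ and the visits. The Mecke equation and the variance formula for a Poisson integral give
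\[
\E\mathcal S^2=\iint c_J(t-s)^2\,\E e^{a(t)+a(s)}\,dt\,ds\le K\epsilon^2/J\le K\epsilon_0^2/n .
\]
Integrating $\partial_\omega\sqrt{p_\omega}$ over $[0,1]$ yields $\int(\sqrt{p_1}-\sqrt{p_0})^2\le K\epsilon_0^2/n$.

For a sufficiently small constant $\epsilon_0$, the total variation distance between the two $n$-patient laws is therefore at most $1/2$. Their values of $\beta$ differ by $\epsilon$. Every estimator thus has mean absolute error at least $\epsilon/4$ under one of them, and $\epsilon\asymp n^{-\nu/(2\nu+1)}$. \qed

\section{Inconsistency Under the Laplace Approximation}\label{sec:lap}

\begin{proof}[Proof of Proposition~\ref{pr:laplace}]
Given $N=m$, the posterior density of $U$ is proportional to
\[
\exp\{m\sigma u-\ell e^{\sigma u-\sigma^2/2}-u^2/2\}.
\]
Let $u_m$ be its mode and $\bar u_m$ its mean. The derivative of the log density vanishes at the mode and has posterior mean zero. Hence
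\begin{equation}\label{eq:mode}
u_m=\sigma m-\sigma\ell e^{\sigma u_m-\sigma^2/2},\qquad
\bar u_m=\sigma m-\sigma\ell\,\E(e^{\sigma U-\sigma^2/2}\mid N=m).
\end{equation}
Both are at most $\sigma m$. By monotone likelihood ratio, both increase in $m$ and decrease in $\ell$. Thus both are $O(1+m)$, uniformly for $\ell\le1$ and $\sigma$ in a compact subset of $(0,\infty)$.

In this design, the compensation covariate of \cite{ysm} is $Z^\cY u_N$, evaluated at consistent estimates of $(\ell,\sigma)$, and the centering weights are proportional to $N$. By the uniform law of large numbers, their estimating equation converges to the normal equations for regressing $Y$ on $(1,F,u_N,Fu_N)$, with $N$ drawn from $p_m=m\pr(N=m)/\ell$. Let $k_0+k_1u_m$ be the least squares line for $\bar u_m$ under $p$. Since $F$ is independent of $(U,N)$,
\[
\beta^*=\beta+k_0\theta_2,\qquad\theta^*=k_1\theta .
\]

As $\ell\downarrow0$, the posterior tends to $\mathcal N(\sigma m,1)$ for each fixed $m$. Equation \eqref{eq:mode} gives $u_m=\sigma m+O(\ell)$ and
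\[
\Delta_m:=\bar u_m-u_m=-\sigma\ell k_\sigma e^{\sigma^2(m-1)}+O(\ell^2).
\]
The $j$th factorial moment of $N$ is a constant multiple of $\ell^j$. Hence $p_1\to1$, $p_2\asymp\ell$, $p_3=O(\ell^2)$ and $\sum_{m\ge4}m^2p_m=O(\ell^3)$. It follows that
\[
\var_p(u)=p_2\sigma^2+O(\ell^2),\qquad
\cov_p(u,\Delta)=p_2\sigma(\Delta_2-\Delta_1)+O(\ell^3).
\]
Therefore
\begin{align*}
k_1-1&=-\ell k_\sigma(e^{\sigma^2}-1)+o(\ell),\\
k_0&=\E_p\Delta-(k_1-1)\E_pu=\ell\sigma k_\sigma(e^{\sigma^2}-2)+o(\ell),
\end{align*}
as claimed.
\end{proof}

\end{document}
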